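# Existence and non-existence of M-quantiles in general Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Konen and Paindaveine proved that M-quantiles based on a convex loss function $\rho$ exist in every Hilbert space. We determine how far this extends to real Banach spaces. The infimum of the orders at which some finite sample lacks an M-quantile is shown to be a geometric constant of the space, which involves the loss only through $\kappa_\rho=\inf_{t>0}t\rho'_-(t)/\rho(t)$. If $\kappa_\rho\le 2$, as for spatial quantiles, Huber M-quantiles and expectiles, then all samples have M-quantiles of all orders in all directions if and only if the space is a semi-L-summand in its bidual. The threshold 2 is sharp: for each $p>2$, we construct an equivalent norm on $\ell_1$ for which this existence property holds exactly when $\kappa_\rho\ge p$. For every loss, the property holds in $L_1$ and in the trace class. It fails at arbitrarily small orders in $C[0,1]$, in $\ell_\infty$, and in every non-reflexive space with a separable dual.

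**Keywords and phrases:** Expectiles, functional data, James' theorem, L-embedded spaces, M-quantiles, spatial quantiles.

## 1. Introduction

Let $x_1,\dots,x_n$ be observations in a real Banach space $X\neq\{0\}$. Call $\rho:[0,\infty)\to[0,\infty)$ a *loss function* if it is convex and vanishes at zero and nowhere else. Given $\alpha\in[0,1)$ and a unit vector $u$ of the dual space $X^*$, an M-quantile of order $\alpha$ in direction $u$ is a minimizer over $X$ of

$$
\mu\mapsto \frac1n\sum_{i=1}^n\rho(\|x_i-\mu\|)\Big(1+\alpha\frac{\langle u,x_i-\mu\rangle}{\|x_i-\mu\|}\Big),\tag{1.1}
$$

where terms with $x_i=\mu$ count as zero. The concept goes back to [3] and was studied in this form, for $X=\mathbb R^d$, in [11]. The losses $\rho(t)=t$ and $\rho(t)=t^2$ give spatial quantiles ([5]) and geometric expectiles ([7]).

Konen and Paindaveine [12] proved that M-quantiles exist whenever $X$ is a Hilbert space. Their key observation is that (1.1) is weakly lower-semicontinuous even when it is not convex. They also caution that not all of their results carry over to Banach spaces. Yet several natural norms for functional data are not even reflexive: the $L_1$-norm for densities, the supremum norm for curves, and the trace norm for covariance operators.

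Earlier work in Banach spaces concerns $\alpha=0$ or $\rho(t)=t$. Medians were studied in [10]. Sample medians exist in every dual space, whereas every non-reflexive space can be renormed so that some sample has none ([21]). Spatial quantiles exist in reflexive spaces; see [4], [15] and [18] for results on their existence and uniqueness. We are not aware of an earlier characterization of the spaces in which quantiles of all orders exist, even for $\rho(t)=t$.

Define the *critical order* $\alpha_\rho(X)$ as the infimum of the $\alpha\in[0,1)$ such that some finite sample has no M-quantile of order $\alpha$ in some direction, with $\inf\emptyset=1$. Thus $\alpha_\rho(X)=1$ means that sample M-quantiles always exist. Denoting the one-sided derivatives of $\rho$ by $\psi_-$ and $\psi_+$, let

$$
\kappa_\rho:=\inf_{t>0}\frac{t\psi_-(t)}{\rho(t)}\in[1,\infty).
$$

This index is $p$ for $\rho(t)=t^p$ and $1$ for Huber losses. Our contribution has three parts.

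(a) We give a formula for $\alpha_\rho(X)$, valid for every loss function and every Banach space, in which $\rho$ enters only through $\kappa_\rho$.

(b) For $\kappa_\rho\le2$, we prove that $\alpha_\rho(X)=1$ if and only if $X$ is a semi-L-summand in its bidual.

(c) We show by example that (b) fails for every loss with $\kappa_\rho>2$. Beyond this threshold, the class of spaces with $\alpha_\rho(X)=1$ grows strictly with $\kappa_\rho$.

Section 2 extends the existence theorem of [12]. Section 3 shows that existence forces a lower bound on the objective function in the bidual, which Section 4 uses to compute the critical order. Sections 5 and 6 establish (b) and (c), and Section 7 contains final comments. An appendix proves an auxiliary lemma.

## 2. Existence in semi-L-embedded spaces

We regard $X$ as a subspace of $X^{**}$ and $X^*$ as a subspace of $X^{***}$, and write $\langle\cdot,\cdot\rangle$ for all pairings. The *index* $v=\alpha u$ ranges over the open unit ball of $X^*$.

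Put $\psi_-(0)=0$, $\varphi(t)=\rho(t)/t$ and $\varphi(0)=\lim_{t\downarrow 0}\varphi(t)$. The function $\varphi$ is continuous and non-decreasing, and $\varphi(t)\le\psi_-(t)\le2\varphi(2t)-\varphi(t)$ for $t>0$. In particular, $\kappa_\rho=1$ if $\varphi(0)>0$ or if $\varphi$ is bounded. For $z\in X^{**}$, let

$$
H_v(z):=\varphi(\|z\|)\big(\|z\|+\langle v,z\rangle\big),\qquad\text{so that}\qquad (1-\|v\|)\rho(\|z\|)\le H_v(z)\le2\rho(\|z\|).\tag{2.1}
$$

Let $\mathcal P^\rho_X$ collect the Borel probability measures $P$ that are concentrated on a closed separable subspace of $X$ and satisfy $\int\psi_-(\|z\|)\,dP(z)<\infty$. As in [12], an M-quantile of $P$ with index $v$ is a minimizer over $X$ of

$$
M_v(\mu;P):=\int\{H_v(z-\mu)-H_v(z)\}\,dP(z).
$$

For an empirical measure, this is (1.1) up to an additive constant. If $P$ is any finitely supported positive measure, we use the same formula for all $\mu\in X^{**}$.

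**Lemma 2.1.** *Let $P\in\mathcal P_X^\rho$ and $\|v\|<1$.*

*(i) For all $z,\mu\in X$, we have $H_v(z-\mu)-H_v(z)\ge-4\psi_-(\|z\|)\|\mu\|$. Hence $M_v(\cdot\,;P)$ is well defined, with values in $(-\infty,\infty]$.*

*(ii) Every minimizing sequence $(\mu_k)$ of $M_v(\cdot\,;P)$ is bounded.*

*(iii) If such a sequence and a point $\mu\in X$ satisfy $H_v(z-\mu)\le\liminf_kH_v(z-\mu_k)$ for $P$-almost all $z$, then $\mu$ is an M-quantile.*

*Proof.* (i) We may assume that $r:=\|z\|>0$. Put $R=\|z-\mu\|$ and $L(z)=\|z\|+\langle v,z\rangle$. Then

$$
H_v(z-\mu)-H_v(z)=\varphi(r)\{L(z-\mu)-L(z)\}+\{\varphi(R)-\varphi(r)\}L(z-\mu).
$$

The first term is at least $-2\psi_-(r)\|\mu\|$. The second is non-negative if $R\ge r$. If $R<r$, it is at least

$$
-2R\{\varphi(r)-\varphi(R)\}\ge-2\{\rho(r)-\rho(R)\}\ge-2\psi_-(r)\|\mu\|.
$$

(ii) If $\|\mu_k\|\to\infty$, then (i) and Fatou's lemma give $\liminf_k M_v(\mu_k;P)/\|\mu_k\|\ge(1-\|v\|)\varphi(1)>0$. Since $M_v(0;P)=0$, no subsequence of a minimizing sequence can behave in this way.

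(iii) This is Fatou's lemma, which applies by (i) and (ii). □

The following notion is due to Lima [13].

**Definition 2.1.** *The space $X$ is a semi-L-summand in its bidual, or semi-L-embedded, if for every $\xi\in X^{**}$ there is $\mu\in X$ such that*

$$
\|\xi-z\|=\|\xi-\mu\|+\|\mu-z\|\quad\text{for all }z\in X.\tag{2.2}
$$

When $\mu$ depends linearly on $\xi$, the space is called L-embedded. Reflexive spaces, $L_1$-spaces and preduals of von Neumann algebras, such as the trace class, are L-embedded ([6], Section IV.1). There are also semi-L-embedded spaces that are not L-embedded ([16]).

**Theorem 2.1.** *Let $X$ be semi-L-embedded and let $\rho$ be any loss function. Then every $P\in\mathcal P_X^\rho$ has M-quantiles of all orders in all directions.*

The proof combines the factorization (2.1), taken from [12], with a projection argument familiar from the theory of Chebyshev centers (see [2]).

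*Proof.* Let $P$ be concentrated on the separable subspace $X_0$, and let $(\mu_k)$ be a minimizing sequence. By Lemma 2.1(ii) and a diagonal argument, we may assume that $\langle v,\mu_k\rangle$ converges and that $\|z-\mu_k\|$ converges for each $z\in X_0$. Let $\xi\in X^{**}$ be a weak\* cluster point of $(\mu_k)$, and take $\mu$ as in (2.2). For $z\in X_0$,

$$
\lim_k\|z-\mu_k\|\ge\|z-\xi\|=\|z-\mu\|+\|\xi-\mu\|,\qquad
\lim_k\langle v,z-\mu_k\rangle\ge\langle v,z-\mu\rangle-\|\xi-\mu\|.
$$

Each of the two non-negative factors of $H_v(z-\mu)$ is therefore at most the limit of the corresponding factor of $H_v(z-\mu_k)$. Lemma 2.1(iii) applies. □

## 3. A lower bound in the bidual

We will use the principle of local reflexivity in the following form ([9]). Let $Y$ be a Banach space, $E\subset Y^{**}$ a finite-dimensional subspace, $F\subset Y^*$ a finite set, and $\varepsilon>0$. Then there is a linear map $J:E\to Y$ that fixes $E\cap Y$ pointwise and satisfies

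$$
(1-\varepsilon)\|y\|\le\|Jy\|\le(1+\varepsilon)\|y\|,\qquad\langle f,Jy\rangle=\langle f,y\rangle\qquad(y\in E,\ f\in F).
$$

Although $M_v(\mu;P)$ need not be convex in $\mu$, it is affine in $v$. This makes the methods behind James' weak compactness theorem [8] available. They show that, when M-quantiles exist, points of $X^{**}$ that are far from $X$ must also be far from optimal.

**Proposition 3.1.** *Let $Z\subset X$ be finite and $\alpha_0\in(0,1]$. Assume that every sample with values in $Z$ has M-quantiles of all orders $\alpha<\alpha_0$ in all directions. Then, for every finite positive measure $P$ on $Z$, every $v\in X^*$ with $\|v\|<\alpha_0$, and every $\xi\in X^{**}$,*

$$
M_v(\xi;P)-\inf_{\mu\in X}M_v(\mu;P)\ \ge\ \frac{\alpha_0-\|v\|}{2}\,\operatorname{dist}(\xi,X)\int\varphi(\|\xi-z\|)\,dP(z).\tag{3.1}
$$

*Proof.* Both sides are positively homogeneous in the vector of non-zero weights of $P$. They are also continuous in this vector, since the infimum is a finite concave function on the open orthant. We may thus assume that $P$ is an empirical measure, and we drop it from the notation. We may also assume that $\xi\notin X$.

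Fix $0<\theta<\operatorname{dist}(\xi,X)$ and $0<t<(\alpha_0-\|v\|)/2$. We choose $g_k\in X^*$ and $\mu_k\in X$ recursively so that

- $\|g_k\|\le t$, $\langle g_k,\xi\rangle=t\theta$, and $g_k$ vanishes on $Z\cup\{\mu_1,\dots,\mu_{k-1}\}$;
- $\langle f,\mu_k\rangle=\langle f,\xi\rangle$ for $f\in\{v,g_1,\dots,g_k\}$, and $\big|\|\mu_k-z\|-\|\xi-z\|\big|\le1/k$ for $z\in Z$.

The first choice is possible because the norm of $\xi$ on the annihilator of a finite-dimensional subspace of $X$ equals the distance from $\xi$ to that subspace. The second is possible by local reflexivity.

If $\|f-v\|\le2t$, then $M_f$ has minimizers, and (2.1) bounds them uniformly in $f$. Let $S$ be a ball of $X$ that contains them and all the $\mu_k$. On $S$, we can write $M_f(\mu)=a(\mu)-\langle f,T(\mu)\rangle$, with bounded maps $a:S\to\mathbb R$ and $T:S\to X$ that do not depend on $f$.

Given $\varepsilon>0$, Lemma A.1 provides $h$ in the closed convex hull of $\{g_k\}$ and a functional $g$, with $\|g\|\le t$, that vanishes on $Z$ and at every $\mu_k$, such that

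$$
\inf_XM_{v+h-g}\ge\inf_XM_v-\varepsilon.
$$

The functional $h$ also vanishes on $Z$. Moreover, $\langle h,\mu_k\rangle\to t\theta$, because this holds for finite convex combinations of the $g_j$ and $(\mu_k)$ is bounded. Hence

$$
\inf_XM_v-\varepsilon\le M_{v+h-g}(\mu_k)=M_v(\mu_k)-\langle h,\mu_k\rangle\int\varphi(\|\mu_k-z\|)\,dP(z).
$$

The right-hand side tends to $M_v(\xi)-t\theta\int\varphi(\|\xi-z\|)\,dP(z)$. It remains to let $\varepsilon\downarrow0$ and to let $t$ and $\theta$ increase to their upper bounds. □

## 4. The critical order

The geometric constant announced in the introduction is defined as follows.

**Definition 4.1.** *Let $q\ge1$. A $q$-obstruction with $n$ points consists of*

- *a point $\xi\in X^{**}\setminus X$ and points $z_1,\dots,z_n\in X$;*
- *unit vectors $V_1,\dots,V_n\in X^{***}$ with $\langle V_i,\xi-z_i\rangle=\|\xi-z_i\|$;*
- *norm-one linear functionals $\Lambda_1,\dots,\Lambda_n$ on $E=\operatorname{span}(V_1,\dots,V_n)$ with $\Lambda_i(V_i)=1$;*
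- *numbers $c_1,\dots,c_n\ge0$ such that $V=\sum_ic_iV_i$ satisfies*

$$
\|V\|<1\qquad\text{and}\qquad\sum_{i=1}^n\frac{c_i}{q-(q-1)\Lambda_i(V)}\ge1.\tag{4.1}
$$

*Its size is $\|V\|$. We denote by $A_q(X)$ the infimum of the sizes of all $q$-obstructions, with $\inf\emptyset=1$.*

The $V_i$ play the role of the spatial signs of $\xi-z_i$. Thus $A_1(X)$ measures how small the spatial rank of a point outside $X$ can be, relative to data in $X$.

The denominators in (4.1) belong to $[1,2q-1]$ and are non-decreasing in $q$, so $A_q(X)$ is non-decreasing in $q$. Also, a $1$-obstruction of size less than $1/(2q-1)$ becomes a $q$-obstruction when the $c_i$ are multiplied by $2q-1$. Hence

$$
A_1(X)\le A_q(X)\le(2q-1)A_1(X).\tag{4.2}
$$

**Theorem 4.1.** *For every Banach space $X$ and every loss function $\rho$, we have $\alpha_\rho(X)=A_{\kappa_\rho}(X)$.*

The next two propositions prove the two inequalities.

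**Proposition 4.1.** *If a sample $z_1,\dots,z_n$ has no M-quantile with index $v$, then there is a $\kappa_\rho$-obstruction of size $\|v\|$.*

*Proof.* Both factors of $H_v$ in (2.1) are non-negative and weak\* lower-semicontinuous on $X^{**}$. The objective function is therefore weak\* lower-semicontinuous. Being coercive, it has a minimizer $\xi$ over $X^{**}$, and $\xi\notin X$ by assumption. Put

$$
r_i=\|\xi-z_i\|,\qquad\Lambda_i(W)=\frac{\langle W,\xi-z_i\rangle}{r_i},\qquad I_i=\Big[\frac{\psi_-(r_i)}{\varphi(r_i)},\frac{\psi_+(r_i)}{\varphi(r_i)}\Big]\subset[\kappa_\rho,\infty),
$$

and $D_i=\{W\in X^{***}:\|W\|\le1,\ \Lambda_i(W)=1\}$.

Fix $h\in X^{**}$ and let $R(\tau)=\|\xi-z_i+\tau h\|$. The right derivatives at zero are

$$
R'(0)=\max_{W\in D_i}\langle W,h\rangle,\qquad(\rho\circ R)'(0)=\varphi(r_i)\max_{q\in I_i}qR'(0).
$$

By the product rule, the right derivative at zero of $\tau\mapsto H_v(z_i-\xi-\tau h)$ is

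$$
(\rho\circ R)'(0)\{1-\Lambda_i(v)\}+\varphi(r_i)\{\Lambda_i(v)R'(0)-\langle v,h\rangle\}=\varphi(r_i)\max_{W\in K_i}\langle W-v,h\rangle,
$$

where $K_i=\{(q-(q-1)\Lambda_i(v))W:q\in I_i,\ W\in D_i\}$. The scalar factor ranges over a compact interval of positive numbers, so $K_i$ is convex and weak\* compact.

The sum over $i$ of these derivatives is non-negative for every $h$. By the separation theorem, $0\in\sum_i\varphi(r_i)(K_i-v)$. With $w_i=\varphi(r_i)/\sum_j\varphi(r_j)$, we thus have $v=\sum_ic_iV_i$, where $V_i\in D_i$ and $c_i=w_i\{q_i-(q_i-1)\Lambda_i(v)\}$ for some $q_i\ge\kappa_\rho$. For $q=\kappa_\rho$, the sum in (4.1) is then at least $\sum_iw_i=1$. □

The converse is harder. An obstruction is only a first-order condition for a non-convex problem, and $V$ need not belong to $X^*$. We will build new data for which a point outside $X$ is so close to being globally optimal that (3.1) fails.

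**Proposition 4.2.** *Let $\alpha_0\in(0,1]$. If there is a $\kappa_\rho$-obstruction with $n$ points and size less than $\alpha_0$, then some sample taking at most $n+1$ distinct values has no M-quantile for some index $v$ with $\|v\|<\alpha_0$.*

*Proof.* Suppose not. Then (3.1) holds for all positive measures supported on at most $n+1$ points. Put $d=\operatorname{dist}(\xi,X)>0$ and $r_i=\|\xi-z_i\|$.

*Step 1: normalization.* For $\lambda\ge0$ with $\lambda\|V\|\le1$, let

$$
G_q(\lambda)=\sum_i\frac{\lambda c_i}{q-(q-1)\lambda\Lambda_i(V)}.
$$

This is continuous in $(q,\lambda)$ and strictly increasing in $\lambda$. Choose $\lambda_1>1$ with $\lambda_1\|V\|<\alpha_0$, so that $G_{\kappa_\rho}(\lambda_1)>1$. Since $\psi_-$ is left-continuous, $\rho$ has a point of differentiability $t$ at which $q:=t\rho'(t)/\rho(t)$ is close enough to $\kappa_\rho$ to have $G_q(\lambda_1)>1$. Then $G_q(\lambda)=1$ for some $\lambda<\lambda_1$.

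After multiplying the $c_i$ by $\lambda$, we still have $\|V\|<\alpha_0$, and the weights

$$
w_i:=\frac{c_i}{q-(q-1)\Lambda_i(V)}
$$

sum to one. Replacing $\rho$ by $\rho(t\,\cdot)/\rho(t)$ only rescales the data, so we may assume that $\rho(1)=\varphi(1)=1$, $\rho'(1)=q$ and $\varphi'(1)=q-1$.

We use this normalization if $\varphi(0)=0$. If $\varphi(0)>0$, then $\kappa_\rho=1$, and we instead scale the original $c_i$ down so that $\sum_ic_i=1$. In both cases, write $\alpha=\|V\|<\alpha_0$.

*Step 2: passing to $X^*$ and $X$.* Local reflexivity for $Y=X^*$, followed by a rescaling, gives injective linear contractions $J_k:E\to X^*$ with $\|J_k^{-1}\|\to1$ such that $V_i^k:=J_kV_i$ satisfies

$$
\langle V_i^k,\xi-z_i\rangle\to r_i.\tag{4.3}
$$

Put $v_k=J_kV=\sum_ic_iV_i^k$, so that $\|v_k\|\le\alpha$. The functional $\Lambda_i\circ J_k^{-1}$ has norm tending to one. Extending it to $X^*$, applying local reflexivity for $Y=X$, and rescaling, we obtain $p_i^k\in X$ with

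$$
\|p_i^k\|\le1,\qquad\langle V_i^k,p_i^k\rangle\to1,\qquad\langle v_k,p_i^k\rangle\to\Lambda_i(V).
$$

Local reflexivity also gives $y_k\in X$ with $\|y_k-z_i\|\to r_i$ and $\langle V_i^k,y_k\rangle=\langle V_i^k,\xi\rangle$ for all $i$. The points $\xi_k=\xi-y_k$ satisfy $\operatorname{dist}(\xi_k,X)=d$, $\langle v_k,\xi_k\rangle=0$, and $\|\xi_k\|\le B$ for some constant $B>0$.

*Step 3: the case $\varphi(0)>0$.* For $s>0$ and $\mu\in X$,

$$
\sum_ic_iH_{v_k}(sz_i-\mu)\ge\varphi(0)\sum_ic_i\langle V_i^k-v_k,\mu-sz_i\rangle=s\varphi(0)\sum_ic_i\langle V_i^k-v_k,\xi-z_i\rangle,
$$

because $\sum_ic_i(V_i^k-v_k)=0$. On the other hand, $H_{v_k}(sz_i-s\xi)=s\varphi(sr_i)\{r_i-\langle v_k,\xi-z_i\rangle\}$. Apply (3.1) to the measure $\sum_ic_i\delta_{sz_i}$ at the point $s\xi$, divide by $s\varphi(0)$, and let $s\downarrow0$. This gives

$$
\sum_ic_i\{r_i-\langle V_i^k,\xi-z_i\rangle\}\ge\frac{(\alpha_0-\alpha)d}{2}
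$$

for all $k$, which contradicts (4.3).

*Step 4: the case $\varphi(0)=0$.* For $0<s<1/\max_ir_i$, let $\tilde x_i^k=(1-sr_i)p_i^k+s(y_k-z_i)$. Limits below are taken as $k\to\infty$ with $s$ fixed.

Both $\tilde x_i^k$ and $\tilde x_i^k+s\xi_k=(1-sr_i)p_i^k+s(\xi-z_i)$ have norm at most $1+o(1)$, and their pairings with $V_i^k$ tend to one. The unit vectors $x_i^k=-\tilde x_i^k/\|\tilde x_i^k\|$ therefore satisfy

$$
\langle V_i^k,x_i^k\rangle\to-1,\qquad\|x_i^k-s\xi_k\|\to1,\qquad\limsup_k|\langle v_k,x_i^k\rangle+\Lambda_i(V)|\le2sr_i.\tag{4.4}
$$

Let $N_k=M_{v_k}(\cdot\,;\sum_iw_i\delta_{x_i^k})$. Writing $R_i=\|x_i^k-\mu\|$, we have

$$
N_k(\mu)=\sum_iw_i\big\{\rho(R_i)-1+(\varphi(R_i)-1)\langle v_k,x_i^k-\mu\rangle\big\}-\langle v_k,\mu\rangle.\tag{4.5}
$$

In particular, $N_k(s\xi_k)\to0$. Since $|R_i-1|\le\|\mu\|$, the expression in braces equals

$$
(R_i-1)\{q+(q-1)\langle v_k,x_i^k\rangle\}+o(\|\mu\|)
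$$

as $\mu\to0$, uniformly in $k$ and $s$.

Fix $\varepsilon>0$. By this expansion and (4.4), there is $r_0>0$ with the following property. For all small $s$, all large $k$ (depending on $s$), and all $\|\mu\|\le r_0$,

$$
N_k(\mu)\ge\sum_ic_i(R_i-1)-\langle v_k,\mu\rangle-\varepsilon\|\mu\|\ge-\eta_k-\varepsilon\|\mu\|.\tag{4.6}
$$

Here $\eta_k:=\sum_ic_i(1+\langle V_i^k,x_i^k\rangle)$ is non-negative and tends to zero, and the second inequality uses $R_i\ge\langle V_i^k,\mu-x_i^k\rangle$. For arbitrary $\mu\in X$, Lemma 2.1(i) gives $N_k(\mu)\ge-4q\|\mu\|$.

An extra atom at the origin turns this local estimate into a global one. Since $\varphi(0)=0$, we can fix $s$ so small that, in addition, $Bs\le r_0$ and $\varepsilon\varphi(r_0)\ge4q\varphi(Bs)$. Put

$$
P_k=\sum_iw_i\delta_{x_i^k}+m\delta_0,\qquad m=\frac{\varepsilon}{(1-\alpha)\varphi(Bs)}.
$$

Then $M_{v_k}(\mu;P_k)=N_k(\mu)+mH_{v_k}(-\mu)$. By (2.1), the last term is at least $\varepsilon\|\mu\|$ if $\|\mu\|\ge Bs$, and at least $4q\|\mu\|$ if $\|\mu\|\ge r_0$. It lies between $0$ and $2\varepsilon Bs/(1-\alpha)$ if $\|\mu\|\le Bs$. Consequently, for large $k$,

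$$
\inf_XM_{v_k}(\cdot\,;P_k)\ge-\varepsilon Bs-\eta_k,\qquad M_{v_k}(s\xi_k;P_k)\le\frac{2\varepsilon Bs}{1-\alpha}+o(1).
$$

Also, $\liminf_k\int\varphi(\|s\xi_k-z\|)\,dP_k(z)\ge1$ by (4.4). Applying (3.1) at $s\xi_k$, letting $k\to\infty$ and dividing by $s$, we obtain

$$
\varepsilon B\Big(1+\frac2{1-\alpha}\Big)\ge\frac{(\alpha_0-\alpha)d}{2}.
$$

As $B$, $d$ and $\alpha$ do not depend on $\varepsilon$, this is false for small $\varepsilon$. □

## 5. Spaces in which existence fails

The next two lemmas produce obstructions with two points.

**Lemma 5.1.** *(i) If $X$ is not semi-L-embedded, then there are $\zeta\in X^{**}$, $z_1,z_2\in X$ and $\beta\in(0,1)$ such that*

$$
\|\zeta-z_1\|+\|\zeta-z_2\|<\|z_1-z_2\|+2\beta\operatorname{dist}(\zeta,X).\tag{5.1}
$$

*(ii) If (5.1) holds with $\beta\in(0,1)$, then there are $\xi\in X^{**}\setminus X$ and unit vectors $V_1,V_2\in X^{***}$ with $\langle V_i,\xi-z_i\rangle=\|\xi-z_i\|$ and $\|V_1+V_2\|\le2\beta$. In particular, $A_1(X)\le\beta$.*

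*Proof.* (i) Suppose that (5.1) never holds. Fix $\zeta\in X^{**}$ and put $d=\operatorname{dist}(\zeta,X)$. Then

$$
\|z_1-z_2\|+2d\le\|\zeta-z_1\|+\|\zeta-z_2\|\quad\text{for all }z_1,z_2\in X.
$$

Any sequence in $X$ whose distance to $\zeta$ tends to $d$ is therefore Cauchy, and its limit $\mu$ satisfies $\|\zeta-\mu\|=d$. Taking $z_1=\mu$ gives $\|\mu-z\|+d\le\|\zeta-z\|$ for all $z\in X$. With the triangle inequality, this is (2.2).

(ii) The convex function $\xi\mapsto\|\xi-z_1\|+\|\xi-z_2\|+2\beta\|\xi-\zeta\|$ is coercive and weak\* lower-semicontinuous, so it has a minimizer $\xi\in X^{**}$. Its value at $\zeta$ is the left-hand side of (5.1), while its values on $X$ are at least the right-hand side. Hence $\xi\notin X$. The sum rule for subdifferentials gives $V_1+V_2+2\beta W=0$, with $V_i$ as required and $\|W\|\le1$. For the last claim, take $c_1=c_2=1/2$. □

**Lemma 5.2.** *Let $\xi,z_1,z_2,V_1,V_2$ satisfy the first two conditions of Definition 4.1, and put*

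$$
\beta_1=\lim_{b\downarrow0}\frac{\|V_1+bV_2\|-1}{b},\qquad\beta_2=\lim_{b\downarrow0}\frac{\|V_2+bV_1\|-1}{b}.
$$

*If $\beta_1\{q-(q-1)\beta_2\}<1$, then there is a $q$-obstruction with two points.*

*Proof.* A directional derivative of a norm is attained by a subgradient. We can thus choose norm-one functionals $\Lambda_i$ on $E$ with $\Lambda_i(V_i)=1$, $\Lambda_1(V_2)=\beta_1$ and $\Lambda_2(V_1)=\beta_2$. Let $(c_1,c_2)=(1,b)/\|V_1+bV_2\|$, so that $\|V\|=1$. As $b\downarrow0$,

$$
c_1=1-\beta_1b+o(b),\quad c_2=b+o(b),\quad\Lambda_1(V)=1+o(b),\quad\Lambda_2(V)=\beta_2+o(1).
$$

The sum in (4.1) therefore equals

$$
1+b\Big(\frac1{q-(q-1)\beta_2}-\beta_1\Big)+o(b),
$$

which exceeds one for small $b$. Multiplying $c_1$ and $c_2$ by a number slightly less than one gives an obstruction. □

We can now prove the converse of Theorem 2.1.

**Theorem 5.1.** *Let $\rho$ be a loss function with $\kappa_\rho\le2$. For a Banach space $X$, the following are equivalent:*

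*(i) $X$ is semi-L-embedded;*

*(ii) every $P\in\mathcal P_X^\rho$ has M-quantiles of all orders in all directions;*

*(iii) every sample taking at most three distinct values has M-quantiles of all orders in all directions.*

*Proof.* Theorem 2.1 shows that (i) implies (ii), and (iii) is a special case of (ii).

Suppose that (i) fails, and take $V_1,V_2$ from Lemma 5.1. By convexity, the numbers in Lemma 5.2 satisfy $\beta_i\le\|V_1+V_2\|-1<1$. Label the two points so that $\beta_1\le\beta_2$. Then

$$
\beta_1(2-\beta_2)\le\beta_2(2-\beta_2)=1-(1-\beta_2)^2<1.
$$

Lemma 5.2 gives a $2$-obstruction with two points, which is also a $\kappa_\rho$-obstruction. By Proposition 4.2 with $\alpha_0=1$, (iii) fails. □

In many classical spaces, the failure occurs for all losses and at nearly central orders.

**Corollary 5.1.** *We have $\alpha_\rho(X)=0$ for every loss function $\rho$ in each of the following cases:*

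*(i) $X$ contains an isometric copy of $c_0$;*

*(ii) $X$ is not reflexive and its norm is Fréchet differentiable at some point.*

*Proof.* By Theorem 4.1, (4.2) and Lemma 5.1(ii), it suffices to satisfy (5.1) for every $\beta\in(0,1)$.

(i) Take $z_1=-z_2=(1,0,0,\dots)$ and $\zeta=(0,1,1,\dots)\in c_0^{**}\subset X^{**}$. Then $\zeta\notin X$ and $\|\zeta-z_1\|+\|\zeta-z_2\|=\|z_1-z_2\|$.

(ii) Let $z$ be a unit vector at which the norm is Fréchet differentiable. Then $\|z+sh\|+\|z-sh\|\le2+o(s)$ as $s\downarrow0$, uniformly over $h$ in the unit ball of $X$. By Goldstine's theorem and weak\* lower-semicontinuity, the same holds over the unit ball of $X^{**}$. Take $z_1=-z_2=z$ and $\zeta=sh$, where $h\notin X$ is a fixed unit vector and $s$ is small. □

Case (i) covers $C[0,1]$, $\ell_\infty$, $L_\infty[0,1]$, and the compact or bounded operators on an infinite-dimensional Hilbert space. Case (ii) covers all non-reflexive spaces with a separable dual, since their norms are Fréchet differentiable on a dense set ([1]). The dual space $\ell_\infty$ is instructive: every sample has an M-quantile of order zero there, by weak\* compactness, and yet the critical order is zero.

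## 6. Sharpness of the threshold

For $\omega\in(0,\pi/2)$, let $X_\omega$ be the space $\ell_1\times\mathbb R$ with the norm

$$
\|(x,y)\|=N(\|x\|_1,y),\qquad N(t,y):=\max_{|\theta|\le\omega}(t\cos\theta+y\sin\theta).
$$

This space is isomorphic to $\ell_1$.

**Theorem 6.1.** *Let $\rho$ be a loss function and $\omega\in(0,\pi/2)$.*

*(i) If $(\kappa_\rho-1)\cos2\omega\ge1$, then every $P\in\mathcal P^\rho_{X_\omega}$ has M-quantiles of all orders in all directions.*

*(ii) If $(\kappa_\rho-1)\cos2\omega<1$, then $\alpha_\rho(X_\omega)<1$.*

*(iii) If $\kappa_\rho=1$, then $\alpha_\rho(X_\omega)=\cos\omega$.*

*Proof.* (i) Let $v=(f,b)\in\ell_\infty\times\mathbb R$ with $\|v\|<1$. Since $N(0,\pm1)=\sin\omega$ and $N(t,y)\le(t^2+y^2)^{1/2}$, we have $|b|\le\sin\omega$ and $\|f\|_\infty^2+b^2\le1$. Thus $b=\sin\theta_0$ and $\|f\|_\infty\le\cos\theta_0$ for some $|\theta_0|\le\omega$.

Let $\mu_k=(x_k,y_k)$ be a minimizing sequence. Along a subsequence, $x_k$ converges coordinatewise to some $x\in\ell_1$, $y_k\to y$, and $\|x_k-x\|_1\to g\ge0$. Then

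$$
\|x_k-x'\|_1\to\|x-x'\|_1+g\quad\text{for all }x'\in\ell_1.\tag{6.1}
$$

Indeed, this is clear when $x-x'$ has finite support, and it follows in general by approximation.

We claim that $\mu=(x,y-g\tan\theta_0)$ is an M-quantile. Fix $z=(x',y')$. For $0\le\tau\le\tau_1:=g/\cos\theta_0$, define

$$
t(\tau)=\|x-x'\|_1+\tau\cos\theta_0,\qquad s(\tau)=y-y'-g\tan\theta_0+\tau\sin\theta_0,
$$

$$
r(\tau)=N(t(\tau),s(\tau)),\qquad\sigma(\tau)=\langle v,\mu-z\rangle+\tau,\qquad F(\tau)=\varphi(r(\tau))\{r(\tau)-\sigma(\tau)\}.
$$

Then $F(0)=H_v(z-\mu)$. Moreover, $r(\tau_1)=\lim_k\|\mu_k-z\|$ by (6.1), and

$$
\sigma(\tau_1)=\langle f,x-x'\rangle+b(y-y')+g\cos\theta_0\ge\limsup_k\langle v,\mu_k-z\rangle.
$$

Hence $F(\tau_1)\le\liminf_kH_v(z-\mu_k)$. By Lemma 2.1(iii), it is enough to show that $F$ is non-decreasing.

For $\tau>0$, let $\chi\in(-\pi/2,\pi/2)$ be the polar angle of $(t(\tau),s(\tau))$. The maximum defining $r(\tau)$ is attained only at the point $\theta$ of $[-\omega,\omega]$ closest to $\chi$. Thus

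$$
r'(\tau)=c:=\cos(\theta-\theta_0)\ge\cos2\omega>0.
$$

We also have $\sigma\le t\cos\theta_0+s\sin\theta_0$, since this holds at $\tau=0$ and both sides have slope one. As $\sin(\chi-\theta)\sin(\theta-\theta_0)\ge0$, it follows that

$$
\frac\sigma r\le\frac{\cos(\chi-\theta_0)}{\cos(\chi-\theta)}\le c.
$$

The function $F$ is continuous on $[0,\tau_1]$ and locally Lipschitz on $(0,\tau_1]$. For all but countably many $\tau$, the function $\varphi$ is differentiable at $r=r(\tau)$, with $r\varphi'(r)\ge(\kappa_\rho-1)\varphi(r)$. At these $\tau$,

$$
F'(\tau)=\varphi'(r)\,c\,(r-\sigma)-\varphi(r)(1-c)\ge\varphi(r)(1-c)\{(\kappa_\rho-1)c-1\}\ge0.
$$

This proves (i).

(ii) Let $(e_k)$ be the unit vector basis of $\ell_1$, and let $\xi\in X_\omega^{**}$ be a weak\* cluster point of the sequence $(e_k\cos\omega,0)$. Write $\mathbf 1=(1,1,\dots)$. All coordinate functionals vanish at $\xi$, but $(\mathbf 1,0)$ does not, so $\xi\notin X_\omega$. Take

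$$
z_1=-z_2=(0,-\sin\omega),\qquad V_1=(\mathbf 1\cos\omega,\sin\omega),\qquad V_2=(\mathbf 1\cos\omega,-\sin\omega).
$$

For $|\theta|\le\omega$, the vector $(e_k\cos\theta,\sin\theta)$ and the functional $(\mathbf 1\cos\theta,\sin\theta)$ both have norm one. It follows that $\langle V_i,\xi-z_i\rangle=\|\xi-z_i\|=1$, and that

$$
\|V_1+bV_2\|=\|V_2+bV_1\|=(1+2b\cos2\omega+b^2)^{1/2}\quad\text{for }b\ge0.
$$

In Lemma 5.2, we thus have $\beta_1=\beta_2=\beta:=\cos2\omega$, and

$$
1-\beta\{\kappa_\rho-(\kappa_\rho-1)\beta\}=(1-\beta)\{1-(\kappa_\rho-1)\beta\}>0.
$$

That lemma and Theorem 4.1 give (ii).

(iii) With the same $V_i$ and $c_1=c_2=1/2$, we get a $1$-obstruction of size $\cos\omega$. Hence $\alpha_\rho(X_\omega)\le\cos\omega$.

Conversely, let $v=(f,b)$ with $\|v\|\le\cos\omega$, so that $\|f\|_\infty\le\cos\omega$. Take a minimizing sequence as in (i), but now put $\mu=(x,y)$. By (6.1),

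$$
\lim_k\|z-\mu_k\|\ge\|z-\mu\|+g\cos\omega,\qquad\liminf_k\langle v,z-\mu_k\rangle\ge\langle v,z-\mu\rangle-g\cos\omega.
$$

As in the proof of Theorem 2.1, $\mu$ is an M-quantile. □

By (iii) and Theorem 2.1, no $X_\omega$ is semi-L-embedded. Given $p>2$, choose $\omega$ with $\cos2\omega=1/(p-1)$. Then $\alpha_\rho(X_\omega)=1$ if and only if $\kappa_\rho\ge p$. Theorem 5.1 therefore fails for every loss with $\kappa_\rho>2$. We also obtain a complete comparison of loss functions.

**Corollary 6.1.** *Let $\mathcal E_\rho$ be the class of Banach spaces $X$ with $\alpha_\rho(X)=1$. Then $\mathcal E_{\rho_1}\subset\mathcal E_{\rho_2}$ if and only if $\max(2,\kappa_{\rho_1})\le\max(2,\kappa_{\rho_2})$.*

*Proof.* If $\kappa_{\rho_1}\le2$, the inclusion follows from Theorems 5.1 and 2.1. If $\kappa_{\rho_1}\le\kappa_{\rho_2}$, it follows from Theorem 4.1 and the monotonicity of $A_q$. If $\kappa_{\rho_1}>\max(2,\kappa_{\rho_2})$, then the space $X_\omega$ with $\cos2\omega=1/(\kappa_{\rho_1}-1)$ belongs to $\mathcal E_{\rho_1}$ but not to $\mathcal E_{\rho_2}$. □

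## 7. Final comments

For $\kappa_\rho\le2$, the existence theorem of [12] extends to semi-L-embedded spaces and to no others. The breakdown analysis in [12] identifies the losses with bounded $\varphi$ as the robust ones. All of them have $\kappa_\rho=1$. By Theorem 4.1, they share the critical order of spatial quantiles, which is the smallest among all losses. In particular, tuning the Huber constant has no effect on the critical order. Theorem 6.1(iii) shows that this order takes every value in $(0,1)$ on renormings of $\ell_1$.

Some questions remain open. Our non-existence proofs do not exhibit the offending direction, and we have not shown that the orders at which existence fails form an interval. Also, Theorem 4.1 concerns finite samples. We have obtained population versions only in the settings of Theorems 2.1, 5.1 and 6.1.

## Appendix A: An auxiliary result

The following lemma is a perturbed James-type statement in the spirit of [19], and we claim no novelty for its method. The first step of the proof is Pryce's subsequence argument [17]. The second follows Oja's proof [14] of Simons' inequality [20].

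**Lemma A.1.** *Let $S$ be a non-empty set, let $a:S\to\mathbb R$ and $T:S\to X$ be bounded, and put $\Phi(f)=\sup_{s\in S}\{\langle f,T(s)\rangle-a(s)\}$ for $f\in X^*$. Let $v\in X^*$ and $t>0$, and assume that the supremum is attained whenever $\|f-v\|\le2t$. Let $(g_n)$ be a sequence in $X^*$ with $\|g_n\|\le t$, and let $C$ be its norm-closed convex hull. Then, for every $\varepsilon>0$, there are $h\in C$ and $g\in X^*$ such that $\|g\|\le t$, $\langle g,x\rangle=0$ for every $x\in X$ with $\langle g_n,x\rangle\to0$, and*

$$
\Phi(v+h-g)\le\Phi(v)+\varepsilon.
$$

*Proof.* For an infinite set $N\subset\mathbb N$ and $h\in C$, let

$$
U_N(h)=\sup_{s\in S}\Big\{\langle v+h,T(s)\rangle-a(s)-\liminf_{n\in N}\langle g_n,T(s)\rangle\Big\},
$$

and define $L_N(h)\le U_N(h)$ in the same way with $\limsup$. Both are Lipschitz in $h$. If $N'\setminus N$ is finite, then $U_{N'}\le U_N$ and $L_{N'}\ge L_N$.

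Let $(f_j)$ list each element of a countable dense subset of $C$ infinitely often, and put $N_0=\mathbb N$. Given $N_{j-1}$, choose $s$ that attains $U_{N_{j-1}}(f_j)$ to within $1/j$. Then choose an infinite $N_j\subset N_{j-1}$ along which $\langle g_n,T(s)\rangle$ tends to its lower limit along $N_{j-1}$. This gives $L_{N_j}(f_j)\ge U_{N_{j-1}}(f_j)-1/j$.

A diagonal set $N$ then satisfies $L_N(f_j)\ge U_N(f_j)-1/j$ for all $j$, so $L_N=U_N=:\Psi$ on $C$. Replace $(g_n)$ by its subsequence along $N$. We now have $\Phi(v+h-g)=\Psi(h)$ for all $h\in C$ and all $g\in X^*$ such that

$$
\liminf_n\langle g_n,x\rangle\le\langle g,x\rangle\le\limsup_n\langle g_n,x\rangle\quad\text{for all }x\in X.\tag{A.1}
$$

Let $C_n$ be the closed convex hull of $\{g_m:m\ge n\}$. Writing $y_n=\sum_{j\le n}2^{-j}h_j$ and $y_0=0$, choose $h_n\in C_n$ recursively so that

$$
\Psi(y_{n-1}+2^{1-n}h_n)\le\inf_{k\in C_n}\Psi(y_{n-1}+2^{1-n}k)+4^{-n}\varepsilon.
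$$

Put $k_n=\sum_{j\ge n}2^{n-1-j}h_j\in C_n$ and $h=k_1$. Then $h=y_{n-1}+2^{1-n}k_n$ and $k_n-k_{n+1}=h_n-k_n$. Let $g$ be a weak\* cluster point of $(k_n)$. It has norm at most $t$ and satisfies (A.1).

By assumption, $\Phi(v+h-g)$ is attained at some $s\in S$. With $x=T(s)$, we get

$$
\Psi(h)+2^{1-n}\langle h_n-k_n,x\rangle\le\Psi(y_{n-1}+2^{1-n}h_n)\le\Psi(h)+4^{-n}\varepsilon.
$$

Thus $\langle k_n-k_{n+1},x\rangle\le2^{-n-1}\varepsilon$ for all $n$. Summing gives $\langle h-k_n,x\rangle\le\varepsilon$, hence $\langle h-g,x\rangle\le\varepsilon$. Finally,

$$
\Phi(v+h-g)=\langle v,x\rangle-a(s)+\langle h-g,x\rangle\le\Phi(v)+\varepsilon.\qquad\square
$$

## References

[1] Asplund, E. (1968). Fréchet differentiability of convex functions. *Acta Math.* **121** 31–47.

[2] Bader, U., Gelander, T. and Monod, N. (2012). A fixed point theorem for $L^1$ spaces. *Invent. Math.* **189** 143–148.

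[3] Breckling, J. and Chambers, R. (1988). M-quantiles. *Biometrika* **75** 761–771.

[4] Chakraborty, A. and Chaudhuri, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Ann. Statist.* **42** 1203–1231.

[5] Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

[6] Harmand, P., Werner, D. and Werner, W. (1993). *M-Ideals in Banach Spaces and Banach Algebras.* Lecture Notes in Math. **1547**. Springer, Berlin.

[7] Herrmann, K., Hofert, M. and Mailhot, M. (2018). Multivariate geometric expectiles. *Scand. Actuar. J.* **2018** 629–659.

[8] James, R. C. (1964). Weakly compact sets. *Trans. Amer. Math. Soc.* **113** 129–140.

[9] Johnson, W. B., Rosenthal, H. P. and Zippin, M. (1971). On bases, finite dimensional decompositions and weaker structures in Banach spaces. *Israel J. Math.* **9** 488–506.

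[10] Kemperman, J. H. B. (1987). The median of a finite measure on a Banach space. In *Statistical Data Analysis Based on the $L_1$-Norm and Related Methods* 217–230. North-Holland, Amsterdam.

[11] Konen, D. and Paindaveine, D. (2022). Multivariate $\rho$-quantiles: a spatial approach. *Bernoulli* **28** 1912–1934.

[12] Konen, D. and Paindaveine, D. (2025). Existence and breakdown analysis of M-quantiles in general Hilbert spaces. *Electron. J. Stat.* **19** 5778–5804.

[13] Lima, Å. (1977). Intersection properties of balls and subspaces in Banach spaces. *Trans. Amer. Math. Soc.* **227** 1–62.

[14] Oja, E. (1998). A proof of the Simons inequality. *Acta Comment. Univ. Tartu. Math.* **2** 27–28.

[15] Passeggeri, R. and Reid, N. (2022). A universal robustification procedure. *arXiv:2206.06998.*

[16] Payá, R. and Rodríguez Palacios, A. (1991). Banach spaces which are semi-L-summands in their biduals. *Math. Ann.* **289** 529–542.

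[17] Pryce, J. D. (1966). Weak compactness in locally convex spaces. *Proc. Amer. Math. Soc.* **17** 148–155.

[18] Romon, G. (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces. *arXiv:2211.00035.*

[19] Ruiz Galán, M. and Simons, S. (2002). A new minimax theorem and a perturbed James's theorem. *Bull. Austral. Math. Soc.* **66** 43–56.

[20] Simons, S. (1972). A convergence theorem with boundary. *Pacific J. Math.* **40** 703–708.

[21] Veselý, L. (1993). A characterization of reflexivity in the terms of the existence of generalized centers. *Extracta Math.* **8** 125–131.
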